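\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\mypar}[1]{\smallskip\noindent\textbf{#1:}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\bfC}{\mathbf{C}}
\newcommand{\bfG}{\mathbf{G}}
\newcommand{\bfM}{\mathbf{M}}
\newcommand{\bfT}{\mathbf{T}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\hL}{\widehat{L}}
\newcommand{\heps}{\widehat{\eps}}
\newcommand{\MMCC}{\texttt{MMCC}}
\newcommand{\MMBP}{\texttt{MMBP}}
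\newcommand{\Verify}{\texttt{Verify}}

\title{Tight Privacy Amplification for All Non-Negative Matrix Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differentially private training benefits both from sampling its batches and from correlating its noise through a matrix mechanism. Using the two together requires computing the privacy of a Gaussian mixture that, under Poisson sampling over $n$ rounds, has $2^n$ components. The algorithm \MMCC{} of Choquette-Choo, Ganesh, Steinke and Thakurta gives an upper bound that can be far from the truth. Later accountants are tight, but only when there are few participation patterns or when the participations of a record do not interact.

We give an accountant, ``\MMBP{}'', that is tight for every non-negative encoder matrix, at every noise level, under Poisson sampling or any other sampling scheme with polynomially many states. It is randomized and finds the optimal $\eps$, up to an additive $\eta$ in $\eps$ and a factor $1-\eta$ in $\delta$, in time $\widetilde O(n^3e^{2\eps}/(\eta^7\delta))$ for Poisson sampling. The main tool is a branching process which, when shown to the adversary, makes the likelihood ratio explicit at almost no cost in privacy. We also extend amplification to the fully efficient binary tree mechanism with adaptive inputs, and show that tight accounting in time polynomial in $n$, $\eps$ and $\log(1/\delta)$ is NP-hard.
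\end{abstract}

\section{Introduction}

The noise used in differentially private (DP) machine learning is set by a privacy accountant, so any slack in the accountant is paid for in accuracy. For DP-SGD~\cite{abadi}, which adds independent noise to Poisson-sampled batches, composition gives tight accounting. DP-FTRL~\cite{kairouz,denisov} instead uses the \emph{matrix mechanism}: it releases $\bfC\bfx+\bfz$, where the rows of $\bfx$ are the batch gradients, $\bfC$ is an encoder matrix and $\bfz$ is Gaussian. One batch now affects many rows of the output, and composition no longer applies directly.

Choquette-Choo, Ganesh, Steinke and Thakurta~\cite{mmcc} gave the first amplification analysis for a general non-negative $\bfC$. Their main theorem (Theorem~4.8 there) says that their algorithm \MMCC{} returns a valid $\eps$ under Poisson sampling. They argue that it is tight as the noise tends to infinity, and note that at finite noise it can be much too large. Subsequent work obtained tight guarantees by Monte Carlo accounting~\cite{nearexact,dongganesh,mckennaganesh}. That method must evaluate a likelihood ratio, which is a sum over all participation patterns of a record, and these works change the mechanism so that the sum becomes easy. Either there are few patterns, or $\bfC$ is banded and participations are kept a bandwidth apart. Tight accounting in the original setting, a general $\bfC$ with Poisson sampling, was posed as an open problem in~\cite[Sec.~1.4]{nearexact}, and the $2^n$ terms are still identified as the obstacle in~\cite{dongganesh,mckennaganesh}.

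\begin{center}
\emph{We compute the amplified privacy guarantee of any non-negative matrix mechanism to any desired accuracy, in time polynomial in the number of rounds.}
\end{center}

\subsection{Our contributions}

\mypar{Planted branching (Sec.~\ref{sec:planted}, Thm.~\ref{thm:planted})} We append to the output of the mechanism the trace of a branching process that explores participation patterns, with the true pattern planted in it. The likelihood ratio of the enlarged output is proportional to the number of surviving particles. Extra information only helps the adversary, so the resulting guarantee is valid for any population size.

\mypar{Tight amplification via \MMBP{} (Sec.~\ref{sec:main}, Thm.~\ref{thm:main})} Let $\eps^*(\delta)$ be the least $\eps$ for which the mechanism is $(\eps,\delta)$-DP. Our main result is that, with probability $1-\beta$, \MMBP{} returns $\heps$ with
\begin{equation}\label{eq:goal}
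\eps^*(\delta)\;\le\;\heps\;\le\;\eps^*\big((1-\eta)\delta\big)+\eta .
\end{equation}
Its running time is $\widetilde O(n^2Se^{2\heps}/(\eta^7\delta))$, where $S$ is the size of the sampling scheme ($S=2n$ for Poisson sampling) and $\widetilde O$ hides factors logarithmic in $e^{\heps}/(\eta\delta\beta)$. The theorem of~\cite{mmcc} is the left inequality for \MMCC{}. The right inequality says that no valid analysis can improve on $\heps$ by more than the chosen slack. Table~\ref{tab:compare} compares the scope with earlier work.

The proof has two ingredients. Since $\bfC$ is non-negative, early participations can only lower the weight of later ones, so the fluctuations of the process are controlled by the likelihood ratios of the mechanisms in which the record skips an initial set of rounds. Those mechanisms are at least as private as the original. Hence the privacy guarantee that we want to certify, if true, itself implies that a small population suffices.

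\mypar{Fully efficient binary tree (Sec.~\ref{sec:tree})} The analysis of~\cite{mmcc} does not cover adaptive inputs for Honaker's fully efficient tree mechanism~\cite{honaker}, a limitation its authors single out. We show that adaptivity costs nothing for this mechanism.

\mypar{Separation and hardness (Sec.~\ref{sec:limits})} We give instances on which $\eps^*\to0$ while the output of \MMCC{} tends to infinity. The price of tightness is that \MMBP{}, like earlier Monte Carlo accountants, is randomized and takes time about linear in $1/\delta$. Our bound also has a factor $e^{2\eps}$. We show that a cost of this kind is unavoidable: unless $\mathrm{NP}\subseteq\mathrm{BPP}$, \eqref{eq:goal} cannot be achieved in time polynomial in $n$, $\eps$ and $\log(1/\delta)$.

\begin{table}[t]
\centering\small
\begin{tabular}{lllll}
\toprule
Accountant & Encoder & Sampling & Guarantee & Randomized\\
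\midrule
\MMCC{}~\cite{mmcc} & non-negative & Poisson, cyclic Poisson & upper bound & no\\
\cite{schuchardt} & non-negative & balls-in-bins & upper bound & no\\
\cite{nearexact} & non-negative & balls-in-bins & tight & yes\\
\cite{dongozgur} & identity & random allocation & tight & yes\\
\cite{dongganesh,mckennaganesh} & $b$-banded & schemes with gaps $\ge b$ & tight & yes\\
\MMBP{} & non-negative & all of the above (App.~\ref{app:schemes}) & tight & yes\\
\bottomrule
\end{tabular}
\caption{Accountants for sampled matrix mechanisms.}\label{tab:compare}
\end{table}

\subsection{Problem Definition}\label{sec:problem}

\mypar{Matrix mechanism} Fix $\bfC\in\R^{r\times n}$ and $\sigma>0$. As in~\cite{mmcc}, $\bfC$ is entrywise non-negative. Each record $d$ independently draws a participation vector $s(d)\in\{0,1\}^n$. Row $j$ of $\bfx$ is $\sum_d s_j(d)g_j(d)$, where the $g_j(d)$ are vectors, of any dimension, with $\|g_j(d)\|_2\le1$. The output is $\bfC\bfx+\bfz$, where $\bfz$ has i.i.d.\ $\calN(0,\sigma^2)$ entries. Two datasets are adjacent if one is obtained from the other by zeroing out the contributions of one record.

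\mypar{Sampling} Under Poisson sampling the $s_j(d)$ are i.i.d.\ Bernoulli$(p)$. More generally, we allow the following.

\begin{defn}\label{def:scheme}
A \textbf{sampling scheme of size $S$} is a directed multigraph with $S$ edges and vertex layers $V_0,\dots,V_n$. The layer $V_0$ is a single source, $V_n$ is a single sink, every edge goes from some $V_{j-1}$ to $V_j$, and every vertex is reachable from the source. Each edge $e$ has a label $s(e)\in\{0,1\}$ and a probability $q(e)>0$, and the probabilities leaving each non-sink vertex sum to $1$. A participation vector is the sequence of labels along a random walk from source to sink.
\end{defn}

Poisson sampling has one vertex and two edges per layer.

\mypar{Adaptivity} The rows of the output are released on a fixed schedule, each one after all the rounds in the support of the corresponding row of $\bfC$. The function $g_j$ may depend on all rows released before round $j$. For lower-triangular $\bfC$ this is the usual streaming model. We write $\delta^*(\eps)$ for the least $\delta$ such that the mechanism is $(\eps,\delta)$-DP for all such choices of the $g_j$, and $\eps^*(\delta)=\min\{\eps\ge0:\delta^*(\eps)\le\delta\}$.

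\section{Background and Related Works}

\subsection{Dominating Pairs}

The hockey-stick divergence is $H_\eps(P,Q)=\sup_A\{P(A)-e^\eps Q(A)\}$. It is jointly convex and does not increase under post-processing. A mechanism is $(\eps,\delta)$-DP when $H_\eps\le\delta$ for its output distributions on every ordered pair of adjacent datasets. If $L=dP/dQ$ exists, then
\begin{equation}\label{eq:hs}
H_\eps(P,Q)=\E_Q(L-e^\eps)_+=1-\E_Q\min\{L,e^\eps\},\qquad
H_\eps(Q,P)=1-\E_Q\min\{e^\eps L,1\}.
\end{equation}
A pair $(P,Q)$ \emph{dominates} $(P',Q')$ if $H_\eps(P,Q)\ge H_\eps(P',Q')$ for all real $\eps$~\cite{zhu}. Then $(Q,P)$ also dominates $(Q',P')$, because $H_\eps(Q,P)=1-e^\eps+e^\eps H_{-\eps}(P,Q)$. We use one result from~\cite{mmcc}.

\begin{lem}[Lemma 4.5 in \cite{mmcc}]\label{lem:reduction}
Let $s$ have a finite range, let $\bar m_s\in\R^r$ be fixed vectors, and let $z_1,\dots,z_r$ be standard Gaussian vectors, independent of each other and of $s$. Let $y_i=m_{s,i}+z_i$, where $m_{s,i}$ is a function of $s,y_1,\dots,y_{i-1}$ with $\|m_{s,i}\|_2\le\bar m_s(i)$. Then the pair (law of $y$, law of $z$) is dominated by $(\E_s\,\calN(\bar m_s,I_r),\ \calN(0,I_r))$.
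\end{lem}

Let $c_j$ be column $j$ of $\bfC/\sigma$ and let $\bfG=\bfC^\top\bfC/\sigma^2$, so that $\bfG_{ij}=\langle c_i,c_j\rangle\ge0$. With $s$ drawn from the sampling scheme, put
\begin{equation}\label{eq:pair}
P=\E_s\,\calN\Big(\sum_j s_jc_j,\;I_r\Big),\qquad Q=\calN(0,I_r).
\end{equation}

\begin{cor}[cf.\ Lemma 1 in \cite{mckennaganesh}]\label{cor:pair}
$\delta^*(\eps)=\max\{H_\eps(P,Q),H_\eps(Q,P)\}$.
\end{cor}
\begin{proof}
By joint convexity we may fix the participations of all records other than the differing one. Order the rows by release time. The contribution of the other records to a row is then a function of earlier rows and can be subtracted. After dividing by $\sigma$, Lemma~\ref{lem:reduction} applies with $\bar m_s=\sum_js_jc_j$, by the triangle inequality. Equality holds in dimension one, when the differing record has all $g_j=1$ and the other records contribute $0$.
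\end{proof}

In particular $\delta^*$ is continuous, non-increasing and tends to $0$, so $\eps^*(\delta)$ is well defined for $\delta>0$.

\subsection{Privacy Amplification and Monte Carlo Accounting}

For banded $\bfC$ and cyclic sampling, the analysis reduces to that of DP-SGD~\cite{bandmf}. \MMCC{} handles general $\bfC$ by replacing the posterior probability of each participation with a high-probability upper bound and then composing. Schuchardt and Kalinin~\cite{schuchardt} develop this approach, and a R\'enyi accountant, for balls-in-bins sampling.

Monte Carlo accounting~\cite{wang} estimates $H_\eps$ from about $1/\delta$ samples of the likelihood ratio. It was brought to matrix mechanisms in~\cite{nearexact}, where balls-in-bins sampling leaves few enough patterns to enumerate. The works~\cite{dongganesh,dongozgur,mckennaganesh} sum over exponentially many patterns by dynamic programming. This relies on $\bfG_{ij}=0$ whenever a record can take part in both rounds $i\neq j$. The condition fails for Poisson sampling unless $\bfG$ is diagonal, and it fails for dense encoders such as those of~\cite{blt,lambdacgd} whenever a record can participate twice.

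\subsection{Particle Methods}

Estimating a large sum by a weighted population is the subject of sequential Monte Carlo, where it is classical that the error depends on how much future weight one particle can carry~\cite{delmoral}. Particle filters with Poisson offspring appear in~\cite{poissontree}. That planting a path size-biases a population is the spine construction of Lyons, Pemantle and Peres~\cite{lpp}, and it underlies conditional particle filters~\cite{pmcmc}. Theorem~\ref{thm:planted} is a version of that identity, read as a statement about dominating pairs. Our main contribution is the analysis in Sec.~\ref{sec:main}, which shows that a polynomial population suffices for every non-negative matrix mechanism.

\section{Planted Branching}\label{sec:planted}

We first construct, for an arbitrary finite mixture, a dominating pair with an explicit likelihood ratio. Consider a finite tree with root $\emptyset$, and a mixture $P=\sum_{\tau\text{ leaf}}\mu(\tau)P_\tau$ with $\mu(\tau)>0$ and densities $\ell_\tau=dP_\tau/dQ>0$. Let $L=dP/dQ$. For each output $y$, choose positive weights $\omega_y(\tau)$ on the nodes, measurably in $y$, such that
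\[
\omega_y(\emptyset)=1,\qquad \omega_y(\tau)=\mu(\tau)\ell_\tau(y)\quad\text{for every leaf }\tau .
\]
Fix $N\ge1$. Given $y$, the \emph{plain process} draws counts $K=(K_\tau)_\tau$ from the root downwards, using fresh randomness at each node:
\[
K_\emptyset\sim\Poi(N),\qquad K_{\tau'}\sim\Poi\Big(K_\tau\,\frac{\omega_y(\tau')}{\omega_y(\tau)}\Big)\quad\text{for each child $\tau'$ of $\tau$.}
\]
The process \emph{planted at} a leaf $\tau^*$ is the same, except that at every node of the path from $\emptyset$ to $\tau^*$, ends included, the count is increased by one immediately after it is drawn. We define two distributions of $(y,K)$:
\begin{itemize}
\item $\hQ_N$: draw $y\sim Q$ and run the plain process.
\item $\hP_N$: draw $\tau^*\sim\mu$ and $y\sim P_{\tau^*}$, and run the process planted at $\tau^*$.
\end{itemize}

\begin{thm}\label{thm:planted}
The pair $(\hP_N,\hQ_N)$ dominates $(P,Q)$, and
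\[
\frac{d\hP_N}{d\hQ_N}(y,K)=\hL:=\frac1N\sum_{\tau\text{ leaf}}K_\tau .
\]
In the plain process, $\E[K_\tau\mid y]=N\omega_y(\tau)$ for every node $\tau$, and so $\E[\hL\mid y]=L(y)$.
\end{thm}
\begin{proof}
Discarding $K$ maps $(\hP_N,\hQ_N)$ to $(P,Q)$, which gives domination. The formula for the means follows by induction on depth.

For the density, fix $y$ and a leaf $\tau^*$, with path $\emptyset=\tau_0,\tau_1,\dots,\tau_k=\tau^*$. For $\lambda>0$, the law of $1+\Poi(\lambda)$ has density $t/\lambda$ at $t$ with respect to $\Poi(\lambda)$. So if all $K_{\tau_i}>0$, the planted probability of $K$ equals its plain probability times
\[
\frac{K_{\tau_0}}{N}\prod_{i=1}^k\frac{K_{\tau_i}\,\omega_y(\tau_{i-1})}{K_{\tau_{i-1}}\,\omega_y(\tau_i)}=\frac{K_{\tau^*}}{N\omega_y(\tau^*)} .
\]
If some $K_{\tau_i}=0$, the planted probability is zero, and either $K_{\tau^*}=0$ or the plain probability is zero. Thus the right-hand side is the density in all cases. Multiplying by $\mu(\tau^*)\ell_{\tau^*}(y)=\omega_y(\tau^*)$ and summing over $\tau^*$ gives $\hL$.
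\end{proof}

To simulate either process we need not look below a node with count zero. Call a node \emph{examined} if it is the root or its parent has a positive count, and define the \emph{work} of a run as
\[
W=\sum_{\tau\text{ examined}}(1+K_\tau).
\]

\section{Tight Privacy Analysis for Matrix Mechanisms}\label{sec:main}

We now choose weights for the pair~\eqref{eq:pair} that make $W$ small and $\hL$ accurate, and then build the accountant on them.

\subsection{The Branching Process of a Matrix Mechanism}

For a path $\xi$ in the sampling scheme, let $\mu(\xi)$ be the product of its edge probabilities. Let $m_\xi$ be the sum of $s(e)c_j$ over its edges $e$, where $V_j$ is the layer that $e$ enters. Let $\pi(v)>0$ be the probability that the random walk visits $v$. Write
\[
\ell(m,y)=\exp\big(\langle m,y\rangle-\|m\|_2^2/2\big)
\]
for the density of $\calN(m,I_r)$ with respect to $Q$.

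\begin{defn}\label{def:weights}
The nodes of the tree are the paths $\tau$ that start at the source. The children of $\tau$ are its one-edge extensions $\tau e$. If $\tau$ ends at $v(\tau)$, its weight is
\[
\omega_y(\tau)=\frac{\mu(\tau)\,\ell(m_\tau,y)}{\pi(v(\tau))}.
\]
\end{defn}

Since $\pi=1$ at the source and the sink, Theorem~\ref{thm:planted} applies. Dividing by $\pi$ makes the process explore rare states as heavily as common ones. We need three properties of this process.

\subsubsection{Expected Work}

\begin{lem}\label{lem:work}
$\E_{\hQ_N}W\le4NS$.
\end{lem}
\begin{proof}
Since $\E_Q\,\ell(m,y)=1$, for each vertex $v$ we have
\[
\sum_{\tau:\,v(\tau)=v}\E_{\hQ_N}K_\tau=N\sum_{\tau:\,v(\tau)=v}\frac{\mu(\tau)}{\pi(v)}=N .
\]
There are at most $S+1$ vertices, so $\sum_\tau K_\tau$ has mean at most $N(S+1)$. The number of examined nodes is at most $1+\sum_\tau K_\tau\,\mathrm{outdeg}(v(\tau))$, which has mean $1+NS$. The two bounds add up to at most $4NS$.
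\end{proof}

\subsubsection{Concentration of the Number of Survivors}

For $0\le j\le n$ define the \emph{suffix likelihood ratios} and their sum:
\[
L_j(y)=\E_s\,\ell\Big(\sum_{i>j}s_ic_i,\;y\Big),\qquad B(y)=\sum_{j=0}^nL_j(y).
\]
Thus $L_0=L$ and $L_n=1$. In this subsection $y$ is fixed and omitted from the notation, and expectations refer to the plain process.

\begin{lem}\label{lem:mgf}
For every real $\theta<1/B$,
\begin{equation}\label{eq:mgf}
\ln\E\, e^{\theta N\hL}\le\frac{NL\theta}{1-\theta B}.
\end{equation}
Consequently, for $t>0$ and $\lambda_t=\frac NB\big(1-\sqrt{L/t}\big)$,
\begin{equation}\label{eq:tail}
\E\, e^{\lambda_t(\hL-t)}\le\exp\Big(-\frac NB\big(\sqrt t-\sqrt L\big)^2\Big).
\end{equation}
\end{lem}
\begin{proof}
By additivity of Poisson variables, $K_\tau$ counts the particles of type $\tau$ in a branching process. It starts with $\Poi(N)$ particles of type $\emptyset$, and each particle of type $\tau$ independently has $\Poi(\omega(\tau e)/\omega(\tau))$ children of each type $\tau e$. Let $Z_\tau$ be the number of generation-$n$ descendants of one particle of type $\tau$, with $Z_\tau=1$ for a leaf. Let $h(\tau)=\E Z_\tau$.

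We first bound $h$. Let $\tau$ end at $v\in V_j$, and let $\xi$ range over the paths from $v$ to the sink. Since $\ell(m+m')=\ell(m)\ell(m')e^{-\langle m,m'\rangle}$ and $\langle m_\tau,m_\xi\rangle\ge0$,
\begin{equation}\label{eq:lookahead}
h(\tau)=\sum_\xi\frac{\omega(\tau\xi)}{\omega(\tau)}
=\pi(v)\sum_\xi\mu(\xi)\,\ell(m_\xi)\,e^{-\langle m_\tau,m_\xi\rangle}
\le\pi(v)\sum_\xi\mu(\xi)\,\ell(m_\xi)\le L_j .
\end{equation}
The last step holds because summing its left side over $v\in V_j$ gives exactly $L_j$.

Now let $\psi(\tau)=\ln\E e^{\theta Z_\tau}$, and put $\theta_j=\theta/(1-\theta\sum_{i=j}^nL_i)$ for $0\le j\le n+1$, so that $\theta_{n+1}=\theta$. As $\theta B<1$, all these denominators are positive, and
\[
L_j\theta_{j+1}<1,\qquad \theta_j=\frac{\theta_{j+1}}{1-L_j\theta_{j+1}} .
\]
We claim that every $\tau$ of length $j$ satisfies
\[
\psi(\tau)\le h(\tau)\theta_{j+1}\qquad\text{and}\qquad e^{\psi(\tau)}-1\le h(\tau)\theta_j .
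\]
We use downward induction on $j$. For $j=n$ the first inequality is an equality. For $j<n$, the compound Poisson formula and the second inequality at $j+1$ give
\[
\psi(\tau)=\sum_e\frac{\omega(\tau e)}{\omega(\tau)}\big(e^{\psi(\tau e)}-1\big)\le\theta_{j+1}\sum_e\frac{\omega(\tau e)}{\omega(\tau)}h(\tau e)=h(\tau)\theta_{j+1}.
\]
To pass from the first inequality to the second, recall that $e^x-1\le x/(1-x)$ for all $x<1$. Also, $h\mapsto\theta_{j+1}/(1-h\theta_{j+1})$ is non-decreasing on $[0,L_j]$, whatever the sign of $\theta$. With~\eqref{eq:lookahead}, these give
\[
e^{\psi(\tau)}-1\le\frac{h(\tau)\theta_{j+1}}{1-h(\tau)\theta_{j+1}}\le\frac{h(\tau)\theta_{j+1}}{1-L_j\theta_{j+1}}=h(\tau)\theta_j .
\]
This proves the claim. Since $h(\emptyset)=L$, we get $\ln\E e^{\theta N\hL}=N(e^{\psi(\emptyset)}-1)\le NL\theta_0$, which is~\eqref{eq:mgf}.

For~\eqref{eq:tail} take $\theta=\lambda_t/N$, so that $1-\theta B=\sqrt{L/t}>0$. The logarithm of the left side is then at most $\lambda_t(\sqrt{Lt}-t)=-\frac NB(\sqrt t-\sqrt L)^2$.
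\end{proof}

By~\eqref{eq:hs}, the quantities that matter are truncated means of $\hL$.

\begin{cor}\label{cor:trunc}
Let $b>0$, $\eta\in(0,1]$ and $\Lambda\ge1$ satisfy $Nb\eta^2\ge36\Lambda B$. Then
\[
\E\min\{\hL,b\}\;\ge\;\max\Big\{\min\{L,e^{-\eta}b\},\ \min\{e^{-\eta}L,b\}\Big\}-be^{-\Lambda}.
\]
\end{cor}
\begin{proof}
Let $u=\eta\sqrt b/6$, so that $Nu^2/B\ge\Lambda$.

Suppose first that $\sqrt L\le\sqrt b-u$. Then $\lambda_b\ge Nu/(B\sqrt b)\ge Nu^2/(Bb)\ge1/b$. From $x_+\le e^{\lambda_bx}/\lambda_b$ and~\eqref{eq:tail} we get $\E(\hL-b)_+\le be^{-\Lambda}$. Hence $\E\min\{\hL,b\}=L-\E(\hL-b)_+\ge L-be^{-\Lambda}$, which suffices.

Otherwise, $\sqrt L-u\ge\max\{\sqrt L,\sqrt b\}-2u\ge(1-\eta/3)\max\{\sqrt L,\sqrt b\}$. Since $(1-\eta/3)^2\ge e^{-\eta}$ on $[0,1]$, the number $t=(\sqrt L-u)^2$ satisfies $e^{-\eta}\max\{L,b\}\le t<L$. Now $\lambda_t<0$, so~\eqref{eq:tail} and Markov's inequality give $\Pr[\hL\le t]\le e^{-\Lambda}$. Hence $\E\min\{\hL,b\}\ge\min\{t,b\}-be^{-\Lambda}$, which again suffices.
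\end{proof}

\subsubsection{Privacy Controls the Suffixes}

Markov's inequality alone gives $B=O(n/\delta)$ with probability $1-\delta$, and would lead to a population that grows like $1/\delta$. A private mechanism satisfies a much stronger bound. The coupling in the proof is that of~\cite[Lemma 4.3]{mmcc}.

\begin{lem}\label{lem:suffix}
For all $\eps$ and all $t>0$, $\;Q\big(B>(n+1)(e^\eps+t)\big)\le H_\eps(P,Q)/t$.
\end{lem}
\begin{proof}
Let $P_j$ be the law of $z+\sum_{i>j}s_ic_i$, where $z\sim Q$, so that $L_j=dP_j/dQ$. Let $A=\{L_j>e^\eps\}$. Since $\bfG\ge0$ entrywise, $L_j(y+c_i)\ge L_j(y)$ for every $i$. So if $z+\sum_{i>j}s_ic_i$ lies in $A$, then so does $z+\sum_is_ic_i$. Thus $P_j(A)\le P(A)$, and
\[
\E_Q(L_j-e^\eps)_+=P_j(A)-e^\eps Q(A)\le P(A)-e^\eps Q(A)\le H_\eps(P,Q).
\]
By convexity, $\E_Q\big(\frac B{n+1}-e^\eps\big)_+\le H_\eps(P,Q)$. Markov's inequality finishes the proof.
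\end{proof}

\subsection{The Matrix Mechanism Branching Process Accountant}

\MMBP{} (Algorithm~\ref{alg:mmbp}) tries increasing values of $\eps$ and returns the first that passes the test \Verify{} (Algorithm~\ref{alg:verify}). The test estimates the two hockey-stick divergences of $(\hP_N,\hQ_N)$ by sampling. A run under $\hP_N$ can be very long, so we charge each run's work to its score. This can only increase the estimate, and it bounds the running time of the test with certainty. We count operations on real numbers at unit cost; see App.~\ref{app:impl}.

\begin{algorithm}[t]
\caption{\textbf{M}atrix \textbf{M}echanism \textbf{B}ranching \textbf{P}rocess accountant, \MMBP{}$(\delta,\eta,\beta)$}\label{alg:mmbp}
\begin{algorithmic}[1]
\State \textbf{Input:} $\bfG=\bfC^\top\bfC/\sigma^2$, a sampling scheme of size $S$, target $\delta$, accuracy $\eta$, failure probability $\beta$.
\For{$i=1,2,\dots$}
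\State \textbf{if} \Verify{}$\big(i\eta/2,\ \delta,\ \eta/2,\ \beta/(i(i+1))\big)$ accepts \textbf{then return} $\heps=i\eta/2$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{\Verify{}$(\eps,\delta,\eta,\beta)$}\label{alg:verify}
\begin{algorithmic}[1]
\State $a=e^\eps$, \quad $\Lambda=\ln\frac{8a}{\eta\delta}$, \quad $N_+=324(n+1)\Lambda/\eta^3$, \quad $N_-=a^2N_+$.
\State $R=16N_-S/(\eta\delta)$, \quad $M=\lceil32\ln(2/\beta)/(\eta^2\delta)\rceil$. \Comment{Work limit and number of runs.}
\For{each direction in $\{+,-\}$}
\State $\mathrm{total}\gets0$.
\For{$M$ independent runs}
\State Simulate $\hP_{N_+}$ (direction $+$) or $\hQ_{N_-}$ (direction $-$), stopping if the work reaches $R$.
\If{the run was stopped}
\State $X\gets1$.
\Else
\State $U\gets\min\{1,a/\hL\}$ (direction $+$) or $U\gets\min\{1,a\hL\}$ (direction $-$).
\State $X\gets1-U\cdot(1-W/R)$.
\EndIf
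\State $\mathrm{total}\gets\mathrm{total}+X$.
\State \textbf{if} $\mathrm{total}>(1-\eta/4)M\delta$ \textbf{then return} reject.
\EndFor
\EndFor
\State \Return accept.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
Consider the adaptive matrix mechanism with any non-negative $\bfC$, any $\sigma>0$ and any sampling scheme of size $S$. Let $\delta,\beta,\eta\in(0,1)$. With probability at least $1-\beta$, \MMBP{} returns $\heps$ with
\[
\eps^*(\delta)\le\heps\le\eps^*\big((1-\eta)\delta\big)+\eta .
\]
In particular, the mechanism is then $(\heps,\delta)$-DP. Every execution that returns $\heps$ takes time
\[
O\Big(\frac{n^2S\,e^{2\heps}}{\eta^7\,\delta}\,\ln^2\frac{8e^{\heps}}{\eta\delta\beta}\Big).
\]
\end{thm}

The theorem follows from a guarantee for a single test.

\begin{lem}\label{lem:verify}
Let $\eps\ge\eta$. Then \Verify{}$(\eps,\delta,\eta,\beta)$ has the following properties.
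\begin{enumerate}
\item[(a)] If $\delta^*(\eps)>\delta$, it rejects with probability at least $1-\beta$.
\item[(b)] If $\delta^*(\eps-\eta)\le(1-\eta)\delta$, it accepts with probability at least $1-\beta$.
\item[(c)] It always runs in time $O\big(n^2Se^{2\eps}\Lambda\ln(2/\beta)/(\eta^6\delta)\big)$.
\end{enumerate}
\end{lem}

The proof has four steps. We relate the mean score to the divergences of the enlarged pair, compare those with the divergences of $(P,Q)$, bound the sampling error, and bound the total work by the total score.

\begin{proof}
Put $D_+=H_\eps(\hP_{N_+},\hQ_{N_+})$ and $D_-=H_\eps(\hQ_{N_-},\hP_{N_-})$, and let $X_\pm$ be the score of one run in each direction. In the analysis $U$ and $W$ refer to the run continued to its end, so in all cases
\begin{equation}\label{eq:score}
X=1-U+U\min\{1,W/R\}\in[0,1].
\end{equation}

\mypar{Step 1 (the mean score is close to $D_\pm$)} By Theorem~\ref{thm:planted} and~\eqref{eq:hs}, in direction $+$ we have
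\[
\E U=\E_{\hQ_{N_+}}\min\{\hL,a\}=1-D_+,\qquad
\E[UW]=\E_{\hQ_{N_+}}\big[\min\{\hL,a\}\,W\big]\le4aN_+S,
\]
where the inequality is Lemma~\ref{lem:work}. In direction $-$ we have $\E U=1-D_-$ and $\E[UW]\le4N_-S$. Since $aN_+\le N_-$, \eqref{eq:score} and the choice of $R$ give
\begin{equation}\label{eq:step1}
D_\pm\le\E X_\pm\le D_\pm+\eta\delta/4 .
\end{equation}

\mypar{Step 2 (under the hypothesis of (b), $D_\pm\le(1-3\eta/4)\delta$)} The hypothesis implies $H_\eps(P,Q)\le\delta$. Call $y$ \emph{good} if $B(y)\le9(n+1)a/\eta$. By Lemma~\ref{lem:suffix} with $t=8a/\eta$,
\[
Q(y\text{ is not good})\le\frac{\eta\delta}{8a}=e^{-\Lambda}.
\]
For good $y$ we have $36\Lambda B(y)\le N_+a\eta^2=N_-a^{-1}\eta^2$. So Corollary~\ref{cor:trunc} applies with $(N,b)=(N_+,a)$ and with $(N,b)=(N_-,1/a)$. We integrate it over $y\sim Q$, losing at most a further $be^{-\Lambda}$ on the outputs that are not good. Using the first term of the maximum for $N_+$ and the second for $N_-$,
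\begin{align*}
1-D_+&=\E_{\hQ_{N_+}}\min\{\hL,a\}\ge\E_Q\min\{L,e^{\eps-\eta}\}-2ae^{-\Lambda}=1-H_{\eps-\eta}(P,Q)-\eta\delta/4,\\
1-D_-&=a\,\E_{\hQ_{N_-}}\min\{\hL,1/a\}\ge\E_Q\min\{e^{\eps-\eta}L,1\}-2e^{-\Lambda}\ge1-H_{\eps-\eta}(Q,P)-\eta\delta/4 .
\end{align*}
By Corollary~\ref{cor:pair}, both divergences on the right are at most $(1-\eta)\delta$. This completes the step.

\mypar{Step 3 (sampling error)} Scores are non-negative, so the test accepts exactly when, in both directions, the sum of $M$ independent scores is at most $(1-\eta/4)M\delta$.

In case (a), Theorem~\ref{thm:planted} and Corollary~\ref{cor:pair} give $\max\{D_+,D_-\}\ge\delta^*(\eps)>\delta$. By~\eqref{eq:step1}, $\E X>\delta$ in some direction. By the multiplicative Chernoff bound, that direction passes with probability at most $\exp(-\eta^2M\delta/32)\le\beta/2$.

In case (b), Steps 1 and 2 give $\mathrm{Var}\,X_\pm\le\E X_\pm\le(1-\eta/2)\delta$. Bernstein's inequality with deviation $t=\eta M\delta/4$ shows that each direction fails with probability at most
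\[
\exp\Big(-\frac{t^2}{2\big((1-\eta/2)M\delta+t/3\big)}\Big)\le\exp(-\eta^2M\delta/32)\le\beta/2 .
\]

\mypar{Step 4 (running time)} By~\eqref{eq:score}, $X\ge\min\{1,W/R\}$. So a run performs at most $RX+1$ units of work before it ends or is stopped. The total score in a direction never exceeds $M\delta+1$, so the total work in that direction is at most $R(M\delta+1)+M$. By App.~\ref{app:impl}, a unit of work takes time $O(n)$, starting a run takes time $O(n^2+S)$, and preprocessing takes time $O(n^3+S)$. Since $S\ge n$ and $R\delta\ge nS$, the whole time is $O(nR(M\delta+1))$. Substituting $R$ and $M$ gives (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The failure probabilities $\beta/(i(i+1))$ sum to $\beta$. So with probability at least $1-\beta$, every call behaves as in Lemma~\ref{lem:verify}(a) and (b). Assume this. By (a), an accepted value satisfies $\delta^*(\heps)\le\delta$. Let $i$ be the least positive integer with $(i-1)\eta/2\ge\eps^*((1-\eta)\delta)$. By (b), call $i$ accepts if it is reached. Therefore $\heps\le i\eta/2\le\eps^*((1-\eta)\delta)+\eta$.

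For the running time, sum (c) over $i\le2\heps/\eta$. We have $\sum_ie^{i\eta}=O(e^{2\heps}/\eta)$, and each of the two logarithmic factors in (c) is $O(\ln(8e^{\heps}/(\eta\delta\beta)))$.
\end{proof}

\mypar{Never worse than \MMCC{}} For Poisson sampling, the output of \MMCC{} with $\delta_1+\delta_2=\delta$ is at least $\eps^*(\delta)$. So the minimum of that output and $\heps$ also satisfies~\eqref{eq:goal}.

\mypar{Absorbing the failure probability} \Verify{} never sees the data. Following~\cite{wang,dongganesh}, one can test a candidate $\sigma$, use it if the test accepts, and otherwise use a noise level known to give $(\eps,\delta)$-DP. By Lemma~\ref{lem:verify}(a) and joint convexity, the combined procedure is $(\eps,\delta+\beta)$-DP unconditionally. Taking $\beta=\eta\delta$ affects only the logarithmic factors.

\section{Amplification for the Adaptive Fully Efficient Binary Tree}\label{sec:tree}

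A family of subsets of $[n]$ is \emph{laminar} if any two of its members are nested or disjoint. Let the rows of $\bfC$ be the indicator vectors $\one_J$ of a laminar family that contains all singletons. Dyadic intervals give the binary tree mechanism.

\mypar{Fully efficient mechanism} Honaker's estimator~\cite{honaker} decodes by least squares, using $\bfC^\dagger=(\bfC^\top\bfC)^{-1}\bfC^\top$. Its streaming form~\cite{denisov} releases row $j$ of $\bfx+\bfC^\dagger\bfz$ in round $j$. That row involves the noise of tree nodes whose intervals are not yet complete. An adversary who chooses $g_{j+1}$ after seeing it is therefore not covered by the model of Sec.~\ref{sec:problem}.

\begin{thm}\label{thm:tree}
Under any sampling scheme, the fully efficient mechanism is $(\eps,\delta)$-DP for all adaptive inputs if and only if $\max\{H_\eps(P,Q),H_\eps(Q,P)\}\le\delta$, where $(P,Q)$ is the pair~\eqref{eq:pair} for $\bfC$. Hence Theorem~\ref{thm:main} applies to it unchanged.
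\end{thm}

Passing to a triangular encoder with the same Gram matrix is an idea of Denisov et al.~\cite{denisov}. For amplification that encoder must also be non-negative. We deduce this from a sign pattern known for inverses of ultrametric matrices~\cite{ultra1,ultra2}, whose short proof we include.

\begin{proof}
Let $\bfM=\bfC^\top\bfC=\sum_J\one_J\one_J^\top$. We claim that $\bfM^{-1}$ has non-positive off-diagonal entries and non-negative row sums. Add the sets in order of size. After the singletons, the partial sum is the identity and the claim holds. Suppose it holds for a partial sum $\bfM_0$, and let $J$ be the next set. Every earlier set lies inside $J$ or is disjoint from it, so $\bfM_0$ is block diagonal with respect to $J$ and its complement. Thus $u=\bfM_0^{-1}\one_J$ vanishes off $J$ and equals the row sums of $\bfM_0^{-1}$ on $J$. In particular $u\ge0$. With $t=\one_J^\top u$, the Sherman--Morrison formula gives
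\[
(\bfM_0+\one_J\one_J^\top)^{-1}=\bfM_0^{-1}-\frac{uu^\top}{1+t}.
\]
No entry increases. The sum of row $i\in J$ becomes $u_i/(1+t)\ge0$, and the other rows do not change. This proves the claim.

Let $\bfM^{-1}=\bfT\bfT^\top$ be the Cholesky factorization, with $\bfT$ lower triangular and $\bfT_{jj}>0$. For $i>j$,
\[
\bfT_{ij}=\frac1{\bfT_{jj}}\Big((\bfM^{-1})_{ij}-\sum_{k<j}\bfT_{ik}\bfT_{jk}\Big)\le0
\]
by induction on $j$. Forward substitution then shows that $\widetilde\bfC=\bfT^{-1}$ is lower triangular and non-negative. Also $\widetilde\bfC^\top\widetilde\bfC=\bfM$.

The columns of $\bfC^\dagger\bfz$ are independent with law $\calN(0,\sigma^2\bfM^{-1})$. So $\bfC^\dagger\bfz$ has the law of $\bfT\bfz'$, where $\bfz'$ has i.i.d.\ $\calN(0,\sigma^2)$ entries. For each $j$, the first $j$ rows of $\bfx+\bfT\bfz'$ and of $\widetilde\bfC\bfx+\bfz'$ determine each other. Hence the fully efficient mechanism is equivalent, also for adaptive adversaries, to the matrix mechanism with encoder $\widetilde\bfC$, to which Corollary~\ref{cor:pair} applies. Finally, the law of $L$ under $Q$ depends on the encoder only through its Gram matrix. So $\widetilde\bfC$ and $\bfC$ give the same divergences.
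\end{proof}

\section{Provable Improvements and Limits}\label{sec:limits}

\subsection{The gap to \MMCC{} is unbounded}

\MMCC{} does not satisfy~\eqref{eq:goal}, even up to a constant factor, and two rounds are enough to see this.

\begin{prop}
Let $\bfC=\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$, with Poisson sampling at rate $p$. Put $\lambda=\ln(1/p)$, $1/\sigma=0.4\sqrt\lambda$ and $\delta=4p^2$. As $p\to0$, we have $\eps^*(\delta/2)\to0$. For small $p$, \MMCC{} returns more than $0.7\lambda$ for every split $\delta=\delta_1+\delta_2$.
\end{prop}
\begin{proof}
Fix $\eps>0$. Since $L\ge(1-p)^2$, we have $H_\eps(Q,P)=0$ for small $p$. Also $L\le1+p\,\ell(c_1,y)+p\,\ell(c_2,y)+p^2\ell(c_1+c_2,y)$, so
\[
H_\eps(P,Q)\le p^2+\sum_{j=1}^2\E_Q\big(p\,\ell(c_j,y)-\tfrac\eps2\big)_+\le p^2+p\sum_{j=1}^2\Pr\Big[\calN\big(\tfrac12\|c_j\|_2^2,\|c_j\|_2^2\big)>\lambda+\ln\tfrac\eps2\Big].
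\]
Here $\|c_j\|_2^2\le0.32\lambda$ and $0.84^2/0.64>1.1$, so each probability is at most $p^{1.1}$ for small $p$. The bound is then below $2p^2=\delta/2$.

By Algorithms 1 and 2 of~\cite{mmcc}, the composition used by \MMCC{} has a factor for the second row. That factor compares $\calN(0,\sigma^2)$ with a mixture whose mean is at least $1$ with probability at least
\[
\tilde p=\frac{pe^{\gamma}}{pe^\gamma+1-p},\qquad\text{where}\quad\gamma=\frac{\Phi^{-1}(1-\delta_1/2)}\sigma+\frac1{2\sigma^2}\ge(0.88-o(1))\lambda
\]
and $\Phi$ is the standard normal distribution function. So $\tilde p\ge p^{0.13}$ for small $p$. The event that the output exceeds $2.3\sigma\sqrt\lambda$ has probability at least $p^{0.13+1.9^2/2+o(1)}=p^{1.935+o(1)}$ under the mixture, and at most $p^{2.645}$ under $\calN(0,\sigma^2)$. At $\eps=0.7\lambda$ the divergence is therefore at least $p^{1.935+o(1)}-p^{1.945}>\delta$.
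\end{proof}

\subsection{Tight accounting cannot be polynomial in $\eps$ and $\log(1/\delta)$}

\begin{prop}\label{prop:hard}
Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized Turing machine achieves~\eqref{eq:goal} with $\eta=1/2$ and $\beta=1/3$ in time polynomial in the input length, $\log(1/\delta)$ and $\eps^*(\delta/2)$. This holds even for Poisson sampling and encoders with entries in $\{0,1\}$.
\end{prop}
\begin{proof}
We reduce from deciding whether a graph on $[n]$ has a clique of size $k$, where $2\le k\le n$. Give $\bfC$ one row $\one_{\{i,j\}}$ for each edge, and $n-\deg(i)$ copies of the row $\one_{\{i\}}$ for each vertex. Then $\|\bfC s\|_2^2=n|s|+2e(s)$, where $e(s)$ counts the edges inside the set $s$. Let $t=nk+k(k-1)$. Among sets with $|s|\le k$, a $k$-clique has $\|\bfC s\|_2^2=t$ and every other set has $\|\bfC s\|_2^2\le t-2$.

Let $p=n^{-(k+1)}/8$ and $\delta=3p^k/8$. Let $1/\sigma$ be the least positive integer with $\exp(-1/(8t\sigma^2))\le p^k/64$, and put $\eps_0=(t-1)/(2\sigma^2)$. The quantities $1/\sigma$ and $\log(1/\delta)$ are polynomial in $n$. So is $\eps^*(\delta/2)$, by the unamplified Gaussian bound.

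Suppose $s$ is a $k$-clique and let $m=\bfC s/\sigma$. It is sampled with probability at least $p^k(1-np)\ge7p^k/8$. The halfspace $\{y:\langle m,y\rangle\ge\|m\|_2^2\}$ thus has $P$-probability at least $7p^k/16$, and its $Q$-probability is at most $e^{-t/(2\sigma^2)}$. So
\[
\delta^*(\eps_0+1)\ge7p^k/16-e^{1-1/(2\sigma^2)}>\delta,
\]
and~\eqref{eq:goal} forces $\heps>\eps_0+1$.

Suppose there is no $k$-clique. We have $\Pr[|s|>k]\le(np)^{k+1}=p^k/8$. For $|s|\le k$, the privacy loss between $\calN(\bfC s/\sigma,I)$ and $Q$, in either order, has law $\calN(\gamma/2,\gamma)$ with $\gamma\le(t-2)/\sigma^2$. It exceeds $\eps_0$ with probability at most $\exp(-1/(8t\sigma^2))$. By joint convexity, $\delta^*(\eps_0)\le p^k/8+p^k/64\le\delta/2$, and~\eqref{eq:goal} forces $\heps\le\eps_0+1/2$. So $\heps$ decides the instance.
\end{proof}

\section{Discussion, Future Directions, and Conclusion}

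We have shown that the exponential number of participation patterns does not prevent tight accounting. The encoder and the sampling scheme can be chosen separately, with no bandedness or separation condition linking them. Several questions remain.

First, our result is a complexity bound. We have not implemented \MMBP{} or optimized its constants or its dependence on $\eta$, and the dynamic programs of~\cite{dongganesh,mckennaganesh} are much faster where they apply. The proof of Lemma~\ref{lem:verify}(a) does not use the values of $N_\pm$ or $R$, so an implementation may take them far smaller and lose only tightness.

Second, Proposition~\ref{prop:hard} rules out making both $e^{2\eps}$ and $1/\delta$ polylogarithmic at once. It leaves open whether one of them can be improved alone, and whether a deterministic accountant can achieve~\eqref{eq:goal} in comparable time.

Third, for an encoder with negative entries, Lemma~\ref{lem:reduction} shows that running \MMBP{} on its entrywise absolute value is valid, but this need not be tight. Our computation of the divergences of $(P,Q)$ uses only that $\bfC^\top\bfC$ is entrywise non-negative. We do not know whether that weaker condition makes $(P,Q)$ a dominating pair for adaptive inputs. Our results also do not cover shuffling, where the participations of different records are dependent.

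\appendix

\section{Applying \MMBP{} to Other Sampling Schemes}\label{app:schemes}

Suppose a record decides on its participations round by round, keeping a finite state. Let $V_j$ be the set of states that can occur after round $j$, with one edge for each transition of positive probability. Fold any random initial state into the edges leaving the source, and merge the last layer into one sink. This gives a scheme in the sense of Definition~\ref{def:scheme}, with the following sizes.

\begin{center}\small
\begin{tabular}{lll}
\toprule
Scheme & State & Size $S$\\
\midrule
Poisson, with any round-dependent rates & none & $\le2n$\\
Balls-in-bins with $b$ bins~\cite{nearexact} & the bin & $O(nb)$\\
Balls-in-bins, redrawn in each epoch & whether already used in this epoch & $O(n)$\\
Poisson with minimum separation $b$~\cite{dongganesh} & rounds left to wait & $O(nb)$\\
A uniform $k$-subset of the rounds~\cite{dongozgur} & participations left & $O(nk)$\\
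Nested or min-sep random allocation~\cite{mckennaganesh} & participations left, and residue or wait & $O(nkb)$\\
\bottomrule
\end{tabular}
\end{center}

Theorem~\ref{thm:main} applies to each of these with any non-negative encoder. In cyclic Poisson sampling~\cite{bandmf,mmcc}, each of $b$ fixed groups of records follows an instance of the first row. We run \MMBP{} for each group with failure probability $\beta/b$ and take the largest output.

\section{Implementation Details}\label{app:impl}

We charge unit cost for arithmetic, comparisons, square roots, $\exp$ and $\ln$ on real numbers, and for a uniform or standard Gaussian draw. The input is $\bfG$; forming it from $\bfC$ takes time $O(rn^2)$.

\mypar{Preprocessing} One forward pass over the scheme computes all $\pi(v)$ in time $O(S)$. Cholesky factorization with pivoting gives $\mathbf F\in\R^{n\times n}$ with $\mathbf F\mathbf F^\top=\bfG$ in time $O(n^3)$.

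\mypar{Starting a run} The process uses $y$ only through the numbers $w_j=\langle c_j,y\rangle$. Let $z\sim\calN(0,I_n)$. Under $Q$ the vector $w$ has the law of $\mathbf Fz$. Under $P$ we draw $\tau^*$ by a random walk, and if its labels are $s$, then $w$ has the law of $\bfG s+\mathbf Fz$. This takes time $O(n^2+S)$.

\mypar{One unit of work} We traverse the examined nodes depth first. With each node we store its labels $s_1,s_2,\dots$, its endpoint, and whether it is a prefix of $\tau^*$. For an edge $e$ from $v=v(\tau)\in V_{j-1}$ to $v'\in V_j$, Definition~\ref{def:weights} gives
\[
\frac{\omega_y(\tau e)}{\omega_y(\tau)}=\frac{\pi(v)\,q(e)}{\pi(v')}\,\exp\Big(s(e)\Big[w_j-\frac{\bfG_{jj}}2-\sum_{i<j}s_i\bfG_{ij}\Big]\Big),
\]
which takes time $O(n)$ to evaluate. We draw a Poisson variable by summing exponential waiting times. A draw with outcome $K$ takes time $O(1+K)$ and can be interrupted as soon as the work reaches $R$. Each unit of work therefore takes time $O(n)$.

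\end{document}
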